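\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A Short Proof of Constant Price of Anarchy\\ for Network Creation with Degree Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the degree price network creation game, selfish agents buy edges to get close to each other, and the price of an edge is the degree of its target. Chauhan, Lenzner, Melnichenko and Molitor~[SAGT'17] proved that this game and its $4$-local version have constant Price of Anarchy. Their proof bounds the diameter and then charges the price of each non-bridge edge to a part of a shortest path tree.

We prove this theorem in a few lines and without charging. An agent who optimizes as if no distance could exceed $3$ ends up with no distance exceeding $3$, and hence pays at most $3(n-1)$ in a network on $n$ nodes. The argument carries over to any fixed linear price function, whenever the optimum social cost is positive. Separately, we show that for the standard degree price the Price of Anarchy of both games is exactly $3/2$, and that it is constant even in the $2$-local version, for which $\mathcal{O}(\sqrt n)$ was known. Local equilibria are taken to be connected throughout.
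\end{abstract}

\section{Introduction}
Many networks are built by their own participants, each of whom weighs the price of her links against her distance to everyone else. Network creation games~\cite{Fab03} ask how much efficiency is lost in this way. The answer depends on how links are priced. With a common price for all links the loss can be unbounded~\cite{ABGL26}. If a link costs as much as its target has neighbors, then Chauhan et al.~\cite{CLMM17} showed that only a constant factor is lost.

We give a direct explanation of the latter fact. Under degree prices each agent can secure a cost of at most $3(n-1)$ on her own, whatever the other agents do. So there is no need to examine the edges which an equilibrium contains.

\subsection{Model and Notation}
We use the \emph{degree price network creation game (degNCG)} of~\cite{CLMM17}. There is a set $V$ of $n\geq 2$ agents. A strategy of agent $u$ is a set $S_u\subseteq V\setminus\{u\}$, and $u$ \emph{buys} and \emph{owns} the edges $\{u,v\}$ with $v\in S_u$. As in~\cite{CLMM17}, each edge has a single owner, so $u$ does not buy an edge owned by someone else. The bought edges form an undirected network $G$ with degrees $\deg_G$ and hop distances $d_G$, where $d_G=\infty$ between different components. Agent $u$ has cost
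\[
cost_u(G)=\sum_{v\in S_u}\bigl(\deg_G(v)-1\bigr)+\sum_{w\neq u}d_G(u,w).
\]
Thus, if $u$ adds an edge $\{u,v\}$ to $G$, she pays $\deg_G(v)$ for it, and the prices of her other edges stay the same.

A network is a pure Nash equilibrium (NE) if no agent can lower her cost by changing her strategy. In the \emph{$k$-local} game (deg$k$NCG), where $k\geq2$, a strategy change may add edges only to nodes within distance $k$ in the current network. Its equilibria are called $k$NE. Every NE is connected, since an agent can always link to all her non-neighbors. For $k$NE we require connectivity. This is implicit in~\cite{CLMM17} and is necessary, because the empty network has infinite cost and admits no local move. Every NE is a $k$NE, and every $(k+1)$NE is a $k$NE.

The \emph{social cost} is $cost(G)=\sum_u cost_u(G)$, and $opt_n$ is its minimum over all networks on $n$ nodes. The \emph{Price of Anarchy (PoA)} is the supremum of $cost(G)/opt_n$ over all $n$ and all equilibria $G$ on $n$ nodes.

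\subsection{Related Work}
Fabrikant et al.~\cite{Fab03} introduced the game with a uniform edge price $\alpha$. Demaine et al.~\cite{DHMZ12} proved that its PoA is constant for $\alpha<n^{1-\varepsilon}$ with fixed $\varepsilon>0$, and Alimi et al.~\cite{ABGL26} recently showed that no constant works for all $\alpha$. Local moves in this game were studied by Cord-Landwehr \& Lenzner~\cite{CL15}.

The main theorem of Chauhan et al.~\cite[Theorem~5]{CLMM17} states that the degNCG and the deg$4$NCG have constant PoA. They extend it to the degNCG with linear prices and obtain $\mathcal{O}(\sqrt n)$ for the deg$2$NCG~\cite[Corollaries~4 and~5]{CLMM17}. Their proof, the only one we know of, has two steps. The first bounds the diameter by observing that an edge to a distant node pays for itself. The second and longer step adapts a lemma from~\cite{Fab03}: it treats bridges separately, bounds the detour caused by deleting any other edge, and charges the price of that edge to a subtree of its owner's shortest path tree. We keep their observation, which is the computation in our Lemma~\ref{lem:far}, and do without the second step.

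Our argument has two further relatives. Applying Lemma~\ref{lem:far} repeatedly selects nodes with disjoint neighborhoods, and buying edges to the centers of a maximal family of disjoint balls is a known device~\cite{DHMZ12,BGP11}. In particular, Bil\`o et al.~\cite{BGP11} bound the cost of equilibria of bounded-distance games by letting agents rewire to a distance dominating set. Moreover, cost functions which treat all nodes beyond some distance alike define the games in~\cite{ABDMS15,HLSS25}. For us such a function is only a tool of the analysis.

Equilibria from finite geometry go back to Albers et al.~\cite{AEEMR06}. Closest to our lower bound is the construction for uniform prices in~\cite{ABGL26}. It also uses a polarity, and it rules out deviations by a derandomized random choice of edge owners.

\subsection{Our Contribution}
Our main contribution is the short proof in Section~\ref{sec:main} that the degNCG and the deg$4$NCG have constant PoA. The new point is that an edge to a distant node pays for itself \emph{even if distances are capped at $3$}. With capped distances, buying nothing is cheap, and comparing with this one strategy bounds edge cost and distance cost together. Section~\ref{sec:linear} treats linear prices by changing the cap. No result of~\cite{CLMM17} is assumed.

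The later sections contain additional results for the standard price, which the short proof does not need. Section~\ref{sec:tight} shows that the PoA of the degNCG and of the deg$k$NCG with $k\geq4$ is exactly $3/2$. Section~\ref{sec:local} shows that the PoA is at most $11$ for every $k\geq2$.

\section{Analysis of Equilibria}

\subsection{Price of Anarchy}\label{sec:main}
The \emph{capped cost} of agent $u$ is her cost with each distance $d_G(u,w)$ replaced by $\min\{d_G(u,w),3\}$. It is finite even if $G$ is disconnected.

\begin{lemma}\label{lem:far}
If $4\leq d_G(u,v)\leq\infty$, then buying the edge $\{u,v\}$ lowers the capped cost of $u$ by at least $2$. If $G$ is connected, the same holds for her cost.
\end{lemma}
\begin{proof}
The edge has price $\deg_G(v)$. The $\deg_G(v)$ neighbors of $v$ move from distance at least $3$ to distance $2$, which repays the price. In addition $v$ moves to distance $1$, and no distance grows.
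\end{proof}

\begin{theorem}\label{thm:main}
In any NE or 4NE, every agent has cost at most $3(n-1)$. Hence the Price of Anarchy of the degNCG and the deg4NCG is at most $3$.
\end{theorem}
\begin{proof}
Fix an agent $u$ in the equilibrium $G$. By Lemma~\ref{lem:far}, no node is at distance exactly $4$ from $u$. Since $G$ is connected, none is farther away, so locality does not restrict $u$.

Keep the other agents' strategies fixed and let $S$ be a strategy of $u$ with minimum capped cost. By Lemma~\ref{lem:far} again, playing $S$ puts all nodes within distance $3$ of $u$. Therefore
\begin{equation}\label{eq:main}
cost_u(G)\leq\text{cost of }S=\text{capped cost of }S\leq\text{capped cost of }\emptyset\leq 3(n-1).
\end{equation}
The PoA bound follows, as every agent has cost at least $n-1$ in every network.
\end{proof}

\subsection{Linear Edge Prices}\label{sec:linear}
Now let the owner $u$ of an edge $\{u,v\}$ of $G$ pay $\beta\deg_G(v)+\gamma$, for fixed $\beta,\gamma\in\mathbb{R}$. If prices can be negative, then so can $opt_n$, and we take the PoA over those $n$ with $opt_n>0$.

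\begin{theorem}\label{thm:linear}
Let $c=\lceil|\beta|+|\gamma|\rceil$. In any NE for the above prices, every agent has cost at most $(c+2)(n-1)$. The Price of Anarchy is at most $c+2$ if prices are non-negative, and in general it is bounded by a constant depending only on $\beta$ and $\gamma$.
\end{theorem}
\begin{proof}
Cap distances at $c+2$ instead of $3$. If $d_G(u,v)>c+2$, then buying $\{u,v\}$ costs at most $c(\deg_G(v)+1)$. In capped distance it saves $c$ on each neighbor of $v$ and $c+1$ on $v$, which is more. So a strategy of minimum capped cost leaves no such $v$, and~\eqref{eq:main} holds with $c+2$ in place of $3$. For non-negative prices we are done, since $opt_n\geq n(n-1)$.

For arbitrary prices it suffices to check that $opt_n\in\Omega(n^2)$ or that $opt_n>0$ for only finitely many $n$. If $\beta>0$, then the edges bought towards a node of degree $d$ have total price at least $\min\{0,d(\beta d+\gamma)\}\geq-\gamma^2/(4\beta)$, so $opt_n\geq n(n-1)-\mathcal{O}(n)$. If $\beta=0$ and $\gamma>-2$, then each unordered pair of nodes contributes at least $\min\{2+\gamma,4\}>0$ to the social cost. In all other cases the clique has social cost $\binom n2(\beta(n-1)+\gamma+2)\leq0$ for all large $n$.
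\end{proof}

\section{A Tight Bound}\label{sec:tight}
From here on we use the standard price again. We show that the bound of $3(n-1)$ per agent is asymptotically optimal, and we determine the PoA.

\subsection{Upper Bound}
Let $i_v$ be the number of edges at $v$ which $v$ does not own, and let $m$ be the number of all edges, so that $\sum_v i_v=\sum_v|S_v|=m$. We first compute the optimum. It is attained by a star, as stated in~\cite[Lemma~3]{CLMM17}.

\begin{lemma}\label{lem:opt}
We have $opt_n=2(n-1)^2$.
\end{lemma}
\begin{proof}
The star whose center owns all edges has this social cost. Any network has distance cost at least $2n(n-1)-2m$ and edge cost $\sum_v i_v(i_v+|S_v|-1)$. Adding them gives
\[
cost(G)\geq 2n(n-2)+\sum_v\bigl((i_v-1)(i_v-2)+i_v|S_v|\bigr).
\]
All summands are non-negative. If some $i_v$ is $0$, then its summand is $2$. Otherwise the sum is at least $\sum_v|S_v|=\sum_v i_v\geq n\geq 2$. Hence $cost(G)\geq2n(n-2)+2=2(n-1)^2$.
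\end{proof}

\noindent Next we estimate the capped cost slightly more carefully.

\begin{lemma}\label{lem:upper}
Any 4NE has social cost less than $3(n-1)^2$.
\end{lemma}
\begin{proof}
For $n=2$ the social cost is $2$, so let $n\geq3$. By~\eqref{eq:main}, the cost of $u$ is at most the capped cost of any of her strategies. We find one of capped cost at most $3(n-1)-i_u-2$.

The empty strategy has capped cost at most $3(n-1)-2i_u$, which suffices if $i_u\geq2$. If it disconnects the network, as it does for $i_u=0$, then Lemma~\ref{lem:far} saves $2$ more. In the remaining case $i_u=1$ and some node is at distance $2$ from $u$, which saves $1$ more. Summing over $u$ and using $m\geq n-1$ yields $cost(G)\leq3n(n-1)-m-2n\leq3(n-1)^2-2$.
\end{proof}

\subsection{Lower Bound}
We need equilibria in which almost all distances are $3$. The capped cost gives a simple criterion for stability. Call a path $u,x,y,v$ \emph{free} if its first edge is owned by $x$.

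\begin{lemma}\label{lem:stable}
Let $G$ be a network without $4$-cycles in which, for every ordered pair $(u,v)$ of distinct non-adjacent nodes, there are two internally disjoint free paths from $u$ to $v$. Then $G$ is a NE.
\end{lemma}
\begin{proof}
Since $G$ has diameter at most $3$, cost and capped cost agree in $G$. As the capped cost never exceeds the cost, it is enough to show that $S_u$ minimizes the capped cost of $u$. We transform any strategy $S$ of $u$ into $S_u$ without increasing the capped cost.

First remove the nodes $v\in S\setminus S_u$ one by one. Such a node is not adjacent to $u$ in $G$, and its removal saves the price $\deg_G(v)$. The capped distance grows by at most $2$ for $v$, by at most $1$ for each neighbor of $v$ in $G$, and not at all for other nodes. For the two neighbors of $v$ on the free paths it does not grow, since they are within distance $2$ of $u$ whatever she plays. So the total growth is at most $\deg_G(v)$.

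Then add the nodes $v\in S_u\setminus S$ one by one, each at price $\deg_G(v)-1$. The current network is now a subgraph of $G$. As $G$ has no $4$-cycle, just before $v$ is added none of its $\deg_G(v)-1$ neighbors is at distance $2$ from $u$, and at most one is at distance $1$. So the capped distance drops for at least $\deg_G(v)-2$ of them, and also for $v$. This repays the price.
\end{proof}

\noindent We apply the criterion to a random induced subgraph of the polarity graph of~\cite{Bro66,ERS66}. We use the Chernoff bound in the following form: a binomial random variable with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$.

\begin{theorem}\label{thm:tight}
The Price of Anarchy of the degNCG, and of the deg$k$NCG for every $k\geq4$, is exactly $3/2$. The supremum is not attained.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:opt} and~\ref{lem:upper}, it remains to find arbitrarily large NE networks of social cost $(3-o(1))n^2$.

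Let $q$ be a large prime and call the $q^2+q+1$ one-dimensional subspaces of $\mathbb{F}_q^3$ \emph{points}. Let $u^\perp$ be the set of the $q+1$ points orthogonal to the point $u$ under the dot product. For $u\neq v$ we have $|u^\perp\cap v^\perp|=1$. Hence the graph which joins distinct orthogonal points has no $4$-cycle.

Let $u,v$ be distinct and non-adjacent, and let $u^\perp\cap v^\perp=\{z\}$. Each $x\in u^\perp$ differs from $v$ and is thus orthogonal to exactly one $y\in v^\perp$, and vice versa. From the $q+1$ pairs $(x,y)$ of this bijection, discard the at most four with $x\in\{u,z\}$ or $y\in\{v,z\}$. The remaining pairs provide $q-3$ internally disjoint paths $u,x,y,v$.

Now keep each point with probability $p=q^{-1/3}$ and choose the owner of each edge by a fair coin, all independently. Let $G$ be the network induced by the kept points. Each of the $q-3$ paths is free and has both inner points kept with probability $p^2/2$, independently of the others. The probability that fewer than two paths have this property is at most
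\[
(q-3)(1-p^2/2)^{q-4}\leq e^{-\Omega(q^{1/3})}.
\]
By a union bound over the $\mathcal{O}(q^4)$ ordered pairs $(u,v)$ and Lemma~\ref{lem:stable}, the network $G$ is a NE with probability $1-o(1)$.

By the Chernoff bound for the set of all points and for each set $u^\perp$, with probability $1-o(1)$ the network $G$ also has $n\geq q^{5/3}/2$ nodes and maximum degree $\Delta\leq2p(q+1)$. Then $\Delta^2\in\mathcal{O}(q^{4/3})$, which is $o(n)$. Each node has at most $\Delta^2$ other nodes within distance $2$, so $cost(G)\geq3n(n-1-\Delta^2)=(3-o(1))n^2$.
\end{proof}

\section{Stronger Locality}\label{sec:local}
For $k<4$ the purchase in Lemma~\ref{lem:far} is not a local move, so the diameter needs a different argument.

\subsection{Bounding the Diameter}
We add up the effects of ten $2$-local moves along a shortest path.

\begin{lemma}\label{lem:diam}
Any 2NE has diameter at most $9$.
\end{lemma}
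\begin{proof}
Otherwise there are nodes $x_0,\dots,x_5$ with $d(x_i,x_j)=2|i-j|$. For $|i-j|=1$, let $x_i\to x_j$ be the move in which $x_i$ buys the edge to $x_j$, applied to the given equilibrium. Let $t(w)$ be the number of nodes $x_j$ adjacent to $w$. The ten moves have total price at most $2\sum_j\deg(x_j)=\sum_w2t(w)$. We claim that together they save at least $2t(w)$ in distance to each node $w$.

No move increases a distance, so assume $t(w)\geq1$. Let $a$ and $b$ be the smallest and the largest index $j$ such that $x_j$ is adjacent to $w$. Since $d(x_a,x_b)\leq2$, we have $t(w)=b-a+1\leq2$. The move $x_i\to x_j$ saves its agent at least $d(x_i,w)-d(x_j,w)-1$ on $w$. Over the moves $x_0\to\dots\to x_a$ and $x_5\to\dots\to x_b$, these bounds telescope to
\[
\bigl(d(x_0,w)-1-a\bigr)+\bigl(d(x_5,w)-1-(5-b)\bigr)\geq3+b-a=t(w)+2\geq2t(w),
\]
where we used $d(x_0,w)+d(x_5,w)\geq10$. This proves the claim.

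Moreover, $t(x_0)=0$, while the move $x_1\to x_0$ saves $1$ on $x_0$. So the total saving exceeds the total price, and one of the ten moves is improving, a contradiction.
\end{proof}

\subsection{Price of Anarchy}
Now the argument of Theorem~\ref{thm:main} works with deletions alone.

\begin{theorem}\label{thm:local}
For every $k\geq2$, every agent in a $k$NE has cost at most $11(n-1)$. Hence the Price of Anarchy of the deg$k$NCG is at most $11$.
\end{theorem}
\begin{proof}
Fix an agent $u$ in a $k$NE $G$. Let $S$ have minimum capped cost among the subsets of $S_u$, and let $H$ be the network in which $u$ plays $S$. Comparing with $\emptyset$ shows that this capped cost is at most $3(n-1)$. By Lemma~\ref{lem:far}, every $v\in S_u$ has $d_H(u,v)\leq3$. Only the first edge of a shortest path from $u$ in $G$ can be missing in $H$, so Lemma~\ref{lem:diam} gives $d_H(u,w)\leq d_G(u,w)+2\leq11$ for all $w$. Thus removing the cap adds at most $8$ per node. Since deleting edges is a local move, $cost_u(G)\leq cost_u(H)\leq11(n-1)$.
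\end{proof}

\section{Conclusion}
The constant Price of Anarchy of the degNCG follows from a guarantee for a single agent: capping her distances at $3$ does not change the least cost she can achieve, and under the cap she pays at most $3(n-1)$ by buying nothing. The same view leads to the exact value $3/2$ and, with a new diameter bound, to a constant bound for every locality radius $k\geq2$.

We did not optimize the constants in Section~\ref{sec:local}. It would be interesting to know whether the Price of Anarchy exceeds $3/2$ for $k=2$ or $k=3$, and how its exact value depends on $\beta$ and $\gamma$ for linear prices.

\end{document}
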